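# Why Are Post-hoc Concepts Identifiable? A Proof by One Gradient Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Concepts found in a trained embedding space are most useful when they provably match the components that generated the data. Leemann et al. [2023] gave such a guarantee for arbitrarily dependent components, provided that these act on the image through disjoint or independent mechanisms. We give a shorter proof of both versions of their result under the original hypotheses. It rests on one observation: when the concept gradients are orthogonal, their coordinates with respect to the mechanisms can be written down directly. Reading this expansion at one pixel settles the disjoint case. Taking one inner product settles the independent case. The argument uses no eigenvectors, matrix square roots or pseudoinverses, and it applies to each component separately.

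## 1 Introduction

Conceptual explanations describe a model's decisions through meaningful directions in its embedding space [Kim et al., 2018]. When these directions are found without labels [Ghorbani et al., 2019], each of them may blend several properties of the input. An identifiability theorem excludes such blends.

The main result of Leemann et al. [2023] does so without any assumption on the distribution of the components. It comes in two versions. *Disjoint mechanism analysis* (DMA, their Theorem 3.3) looks for concepts whose gradients occupy different pixels. *Independent mechanism analysis* (IMA, their Theorem 3.4) asks only for orthogonal gradients, but their lengths must change by different factors between two images.

The original proofs first transfer the structure of the generator to an ideal encoder, and then compare the discovered concepts with that encoder. For IMA, the comparison constructs an orthogonal matrix from square roots and studies it through eigenvectors. We start instead from the orthogonality of the *discovered* gradients, which both criteria provide. This gives an explicit formula that holds for any generator with a faithful encoder. The assumption on the generator is then needed only to isolate one term of a sum.

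This note makes three contributions. **(1)** We derive the DMA and IMA theorems at full strength from one elementary identity. **(2)** We replace the spectral part of the IMA proof by a scalar equation, evaluated at two points. **(3)** We observe that the same proof recovers a single component even when the other mechanisms violate DMA and IMA among themselves.

## 2 Related Work

**Concept discovery.** The setting, both theorems and the condition on magnitude ratios are due to Leemann et al. [2023]. The IMA principle comes from Gresele et al. [2021]. The only earlier proofs of the two theorems that we know are in Appendix B of Leemann et al.

**Blind source separation.** It is classical that two simultaneously diagonalized matrices with distinct diagonal ratios determine an unmixing matrix up to order and scale [Molgedey and Schuster, 1994, Parra and Sajda, 2003]. Afsari [2008] treats larger families of matrices. This principle underlies the IMA theorem, and the ratios in our proof are the generalized eigenvalues of that literature. We do not invoke its results.

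**Identifiability from Jacobians.** Using an observed coordinate that depends on only one factor is the anchor feature idea [Donoho and Stodden, 2003, Moran et al., 2022]. It also appears in the analytical DMA solution of Leemann et al., and we use it too. Brady et al. [2023] and Matthes et al. [2025] prove identifiability for decoders with disjoint Jacobian supports. Simon et al. [2026] study orthogonal Jacobians under further regularity and distributional assumptions. Zheng et al. [2026] remove a residual rotation by making the derivative of the image with respect to the learned coordinates sparse. These four works constrain the map from latents to images, whereas the criteria considered here constrain encoder gradients.

**Orthogonal coordinates.** Our identity is a form of a textbook fact about reciprocal bases: in orthogonal coordinates, the gradient of each coordinate is parallel to its coordinate line. Our contribution is to apply this fact to the discovered concepts and to read both theorems off the result.

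## 3 Analysis

We first fix the setting and explain the identity, and then state the two theorems. Appendix A contains the complete proofs.

### 3.1 Problem Formalization

A generator $g$ maps components $z\in\mathcal Z\subset\mathbb R^K$ to images $x=g(z)\in\mathbb R^L$. An encoder $f$ maps images to embeddings $e=f(x)\in\mathbb R^K$. Concept discovery returns an invertible matrix $M\in\mathbb R^{K\times K}$, and the entries of $Me$ are the concept scores. The components are *identified* if

$$Me=PSz\qquad\text{for all } z\in\mathcal Z,$$

with a permutation matrix $P$ and an invertible diagonal matrix $S$.

**Definition 3.1 (Faithful encoder).** The encoder $f$ is *faithful* to $g$ if the following two conditions hold.

1. *Linearity.* There is an invertible $D\in\mathbb R^{K\times K}$ with $f(g(z))=Dz$ on $\mathcal Z$.
2. *Laziness.* At each $z\in\mathcal Z$, the Jacobians $J_g(z)$ and $J_f(g(z))$ exist, and $\operatorname{span}(J_g(z))^\perp\subseteq\ker J_f(g(z))$.

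Here span denotes the column space. As in the source paper, differentiability is understood so that the chain rule applies to $f\circ g$.

We use the following notation throughout.

- The *mechanisms* $u_1,\dots,u_K\in\mathbb R^L$ are the columns of $G=J_g(z)$.
- The *concept gradients* $v_1,\dots,v_K\in\mathbb R^L$ are the rows of $B=MJ_f(g(z))$, written as column vectors.
- The matrix $N=(MD)^{-1}$ expresses the components through the concepts: $z_j=\sum_i N_{ji}(Me)_i$.

The vectors $u_j$ and $v_i$ depend on $z$, but $N$ does not. Identification amounts to showing that each row of $N$ has only one non-zero entry.

### 3.2 Expanding the Concept Gradients

Suppose the concept gradients are orthogonal at $z$. If we raise the $i$-th concept score at unit speed and hold the others fixed, the image moves with velocity $\sum_j N_{ji}u_j$. Moving with velocity $v_i/\|v_i\|^2$ has the same first-order effect on the scores. For a faithful encoder the two velocities coincide (Lemma A.1):

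$$v_i=\|v_i\|^2\sum_{j=1}^K N_{ji}\,u_j. \tag{1}$$

It remains to isolate the $j$-th term. DMA and IMA each provide a way to do this.

### 3.3 Identifiability via Disjoint Mechanisms

**Definition 3.2 (DMA).** The generator has *disjoint mechanisms* if $u_1,\dots,u_K$ have pairwise disjoint supports at every $z\in\mathcal Z$.

**Theorem 3.1 (DMA; Theorem 3.3 of Leemann et al.).** *Assume that $g$ has disjoint mechanisms, $f$ is faithful to $g$, and $M$ is invertible. If the rows of $MJ_f(g(z))$ have pairwise disjoint supports at some $z\in\mathcal Z$, then the components are identified.*

At a pixel moved by component $j$, only the $j$-th term of (1) survives. Every concept with $N_{ji}\ne0$ therefore responds to this pixel, and disjointness allows just one such concept.

### 3.4 Identifiability via Independent Mechanisms

**Definition 3.3 (IMA).** The generator has *independent mechanisms* if $u_1,\dots,u_K$ are pairwise orthogonal at every $z\in\mathcal Z$.

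**Theorem 3.2 (IMA; Theorem 3.4 of Leemann et al.).** *Assume that $g$ has independent mechanisms, $f$ is faithful to $g$, and $M$ is invertible. Suppose that*

$$\Sigma(z)=\big(MJ_f(g(z))\big)\big(MJ_f(g(z))\big)^\top$$

*is diagonal and invertible at two points $z_a,z_b\in\mathcal Z$. Suppose also that the diagonal entries of $\Sigma(z_a)\Sigma(z_b)^{-1}$ are pairwise distinct (non-equal magnitude ratios, NEMR). Then the components are identified.*

This time the inner product with $u_j$ isolates the $j$-th term. If $N_{ji}\neq0$, it shows that $\|v_i\|\,\|u_j\|$ is the same at both points. Two concepts that share a component would thus change their gradient lengths by the same factor, which NEMR forbids.

Both arguments concern a single row of $N$, so they give the following refinement.

**Corollary 3.3 (One component at a time).** *Let $f$ be faithful to $g$, let $M$ be invertible, and let the concept gradients be pairwise orthogonal on a non-empty set $\mathcal T\subseteq\mathcal Z$. Fix $j$ and assume one of the following.*

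- *(a) At some point of $\mathcal T$, there is a pixel at which $u_j$ is the only non-zero mechanism and at most one concept gradient is non-zero.*
- *(b) On $\mathcal T$, the mechanism $u_j$ is orthogonal to all other mechanisms, and no ratio $\|v_i\|/\|v_k\|$ with $i\ne k$ is constant.*

*Then $z_j$ is a fixed non-zero multiple of one concept score on all of $\mathcal Z$.*

## 4 A Worked Example

Polar coordinates allow a check by hand. Let $g(r,\theta)=(r\cos\theta,r\sin\theta)$ for $r>0$ and $|\theta|<\pi/2$, and let $f=g^{-1}$. Write $p=(\cos\theta,\sin\theta)$ and $q=(-\sin\theta,\cos\theta)$. The mechanisms $u_1=p$ and $u_2=rq$ are orthogonal.

**Mixed concepts.** The scores $r\pm\theta$ have gradients $p\pm q/r$, which are orthogonal exactly when $r=1$. There $\|v_i\|^2=2$ and $N=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, so (1) correctly gives $v_{1,2}=u_1\pm u_2$. Any two points with $r=1$ satisfy every hypothesis of Theorem 3.2 except NEMR. That condition therefore cannot be dropped.

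**Correct concepts.** The scores $r$ and $\theta$ give $\Sigma=\operatorname{diag}(1,r^{-2})$, so NEMR holds at any two different radii. The products $\|v_1\|\|u_1\|$ and $\|v_2\|\|u_2\|$ are constant, as the proof predicts.

## 5 Discussion

**Comparison with the original proofs.** Table 1 lists the steps of both arguments, including their auxiliary lemmas.

| Part | Leemann et al. [2023], App. B | This note |
|---|---|---|
| Shared step | Transfer lemma, proved by an orthogonal decomposition of each row of an ideal encoder's Jacobian | Write $v_i=Gc$ and multiply by $NB$ |
| DMA | Factor $M$, normalize rows, derive a contradiction from overlapping supports | Read (1) at one pixel |
| IMA | Derive two congruences, build an orthogonal matrix from square roots, conjugate the ratio matrix | Take the inner product of (1) with $u_j$ |
| Further lemma for IMA | Rotation lemma, proved with eigenvectors | None |

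*Table 1: Steps needed for the two identifiability theorems.*

**Comparison with the source separation route.** The original IMA proof can also be shortened with standard tools. One shows that $B=MD(G^\top G)^{-1}G^\top$, computes the Gram matrices at both points, and multiplies one by the inverse of the other to obtain a similarity. Uniqueness of eigenvectors for a simple spectrum then finishes the proof, as in Parra and Sajda [2003]. The first of these steps takes about as much work as Lemma A.1. In our proof, the scalar equation (2) replaces the remaining matrix steps.

**Limitations.** We keep the assumption of an exactly faithful encoder and make no claim about noisy gradients. We do not reprove the classical PCA and ICA results [Comon, 1994] that the source paper uses as baselines. Neither theorem above depends on them.

## 6 Conclusion

**Summary.** Under a faithful encoder, orthogonal concept gradients have an explicit expansion in the mechanisms. One coordinate of this expansion proves identifiability under DMA, and one inner product proves it under IMA.

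**Outlook.** Since the argument controls individual entries of $N$, it may be a convenient starting point for component-wise error bounds when the assumptions hold only approximately.

## References

- B. Afsari. Sensitivity analysis for the problem of matrix joint diagonalization. *SIAM J. Matrix Anal. Appl.*, 30(3), 2008.
- J. Brady, R. S. Zimmermann, Y. Sharma, B. Schölkopf, J. von Kügelgen, and W. Brendel. Provably learning object-centric representations. *ICML*, 2023.
- P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314, 1994.
- D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *NIPS*, 2003.
- A. Ghorbani, J. Wexler, J. Zou, and B. Kim. Towards automatic concept-based explanations. *NeurIPS*, 2019.
- L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf, and M. Besserve. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.
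- B. Kim et al. Interpretability beyond feature attribution: Quantitative testing with concept activation vectors (TCAV). *ICML*, 2018.
- T. Leemann, M. Kirchhof, Y. Rong, E. Kasneci, and G. Kasneci. When are post-hoc conceptual explanations identifiable? *UAI*, PMLR 216:1207–1218, 2023. arXiv:2206.13872.
- S. Matthes, Z. Han, and H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.
- L. Molgedey and H. G. Schuster. Separation of a mixture of independent signals using time delayed correlations. *Phys. Rev. Lett.*, 72:3634, 1994.
- G. E. Moran, D. Sridhar, Y. Wang, and D. M. Blei. Identifiable deep generative models via sparse decoding. *TMLR*, 2022.
- L. Parra and P. Sajda. Blind source separation via generalized eigenvalue decomposition. *JMLR*, 4:1261–1269, 2003.
- M. C. Simon, P. Frossard, and C. De Vleeschouwer. Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.
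- Y. Zheng, D. Klindt, R. Balestriero, and B. Schölkopf. DSReg: Provably recovering individual world latents without reconstruction. arXiv:2610.09457, 2026.

## A Proofs

Recall that $G$ has columns $u_j$, that $B$ has rows $v_i^\top$, and that $N=(MD)^{-1}$.

For both theorems it suffices to show that **each row of $N$ has at most one non-zero entry**. Indeed, the invertible matrix $N$ has no zero row or column, so its non-zero entries then lie at the positions $(j,\pi(j))$ of a permutation $\pi$. Hence $(Me)_{\pi(j)}=z_j/N_{j\pi(j)}$ on all of $\mathcal Z$, which is $Me=PSz$.

### A.1 Gradient Expansion Lemma

**Lemma A.1.** *Let $f$ be faithful to $g$ and let $M$ be invertible. At every $z\in\mathcal Z$ we have $\langle v_i,u_j\rangle=(MD)_{ij}$, and all $u_j$ and $v_i$ are non-zero. If $v_1,\dots,v_K$ are pairwise orthogonal at $z$, then (1) holds there:*

$$v_i=\|v_i\|^2\sum_{j}N_{ji}\,u_j.$$

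**Proof.** The chain rule gives $BG=MD$. This matrix is invertible, so $B$ has no zero row and $G$ has no zero column.

By laziness, $v_i$ is orthogonal to $\operatorname{span}(G)^\perp$, so $v_i=Gc$ for some $c\in\mathbb R^K$. Multiplying by $NB$ and using $NBG=I$ gives $c=NBv_i$. By orthogonality, $Bv_i$ has the entry $\|v_i\|^2$ in position $i$ and zeros elsewhere. Thus $c_j=\|v_i\|^2N_{ji}$. $\square$

### A.2 One Pixel Settles Disjoint Mechanisms (Theorem 3.1)

**Proof.** Work at the point where the $v_i$ have disjoint supports. They are orthogonal there, so (1) holds. Fix $j$ and choose a pixel $\ell$ with $(u_j)_\ell\ne0$. All other mechanisms vanish at $\ell$, so

$$(v_i)_\ell=\|v_i\|^2\,N_{ji}\,(u_j)_\ell\qquad\text{for all } i.$$

The left side is non-zero for at most one $i$. Hence so is $N_{ji}$. $\square$

### A.3 One Inner Product Settles Independent Mechanisms (Theorem 3.2)

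**Proof.** At $z_a$ and $z_b$ the $v_i$ are orthogonal, with $\|v_i\|^2=\Sigma_{ii}$. Fix $j$ and take the inner product of (1) with $u_j$. Since the mechanisms are orthogonal,

$$(MD)_{ij}=N_{ji}\,\|v_i(z)\|^2\,\|u_j(z)\|^2\qquad\text{for } z\in\{z_a,z_b\}. \tag{2}$$

The left side does not depend on $z$. So if $N_{ji}\neq0$, then

$$\frac{\Sigma_{ii}(z_a)}{\Sigma_{ii}(z_b)}=\frac{\|u_j(z_b)\|^2}{\|u_j(z_a)\|^2}.$$

The right side does not depend on $i$, so by NEMR at most one $i$ has $N_{ji}\ne0$. $\square$

### A.4 The Argument Is Component-wise (Corollary 3.3)

**Proof.** Under (a), the argument of A.2 applies to row $j$ at the given point and pixel. Under (b), equation (2) holds for this $j$ at every $z\in\mathcal T$. If $N_{ji}$ and $N_{jk}$ were both non-zero with $i\ne k$, dividing the equations for $i$ and $k$ would make $\|v_i\|/\|v_k\|$ constant on $\mathcal T$, contrary to (b).

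In both cases, row $j$ of the invertible matrix $N$ has exactly one non-zero entry $N_{ji}$. Therefore $z_j=N_{ji}(Me)_i$ on $\mathcal Z$. $\square$
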